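# An Area Law for Spectral Truncation Kernels and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral truncation kernels multiply $n\times n$ Toeplitz matrices so that the output function at one point can depend on the input function elsewhere. We determine which dependencies such products can produce. With $q$ factors of norm at most one, changing the input outside an interval appreciably affects only $\tilde O(q)$ of the outputs inside it. Conversely, every sparse pattern of dependencies that obeys this area law is realized by a positive definite kernel with $\tilde O(q)$ factors, however long the dependencies are. The main step is to show that, up to logarithmic factors, the number of Toeplitz contractions needed to approximate a contraction equals its off-diagonal rank in the discrete Fourier basis. We also characterize the ANOVA kernels attainable with polylogarithmically many factors, obtain a nearly tight tradeoff between the number of factors and the norm in the generalization bound, and treat tori of every dimension.

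**Keywords:** Kernel methods, $C^*$-algebra, Spectral truncation, Toeplitz matrix, Representation power

## 1. Introduction

A kernel for function-valued outputs specifies which parts of the input influence each part of the output. Separable kernels compare inputs in the same way at every output point, and commutative kernels compare them only at that point. General operator-valued kernels are more flexible, but they lead to much larger linear systems (Kadri et al., 2016).

Hashimoto et al. (2026) proposed an intermediate class based on spectral truncation (Connes and van Suijlekom, 2021). They replace functions by $n\times n$ Toeplitz matrices, multiply the matrices, and convert the product back into a function. Ridge regression still splits into scalar problems, while the noncommutative product couples different points. They identified the limits $n=1$ and $n=\infty$, suggested reading the range of the interactions from the width of a Fejér kernel, and expected longer products to give stronger interactions (their Section 3.1 and Appendix B). This leaves open the question that motivates the construction: which local and nonlocal dependencies can these products represent?

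In this work, we answer this question in terms of the number of factors, which we call the *depth*. The required depth is governed by how many dependencies cross the boundary of an interval. Their length affects only logarithmic factors. For example, linking two antipodal points at full resolution needs polylogarithmic depth, whereas translating every point by $\sqrt n$ grid steps needs depth about $\sqrt n$. Table 1 gives further examples.

The contributions are the following.

- We show that the depth needed to approximate a contraction equals its cut rank, up to logarithmic factors (Theorem 3).
- We prove an area law for spectral truncation kernels (Theorem 7) and its converse (Theorem 8).
- We determine how a smaller depth is paid for by a larger hypothesis norm (Theorem 12).
- We extend the area law and its converse to higher-dimensional tori (Theorem 13).

Section 2 fixes notation and reviews earlier work. Section 3 contains the main results, and Section 4 applies them to generalization. Section 5 treats higher dimensions, and Section 6 discusses limitations. All proofs are in Appendix A. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$ at fixed accuracy.

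**Table 1.** Required depth on a grid of $n$ sites.

| Inputs used by the output at site $a$ | Depth |
|---|---|
| $a$ and $a+w$, where $1\le w\le n/2$ | $\tilde\Theta(w)$ |
| $a$, and for $w$ of the outputs also the antipode of $a$ | $\tilde\Theta(w)$ |
| Multigrid neighbors $a\pm2^i$, with $2^i$ the largest power of 2 dividing $a\ne0$ | polylogarithmic |
| A $3\times3$ patch of a flattened $\sqrt n\times\sqrt n$ image | $\tilde\Theta(\sqrt n)$ |
| The mirror site $n-1-a$ | $\tilde\Theta(n)$ |

## 2. Preliminaries

Throughout, $n=2^\ell\ge4$, and $c,C$ are positive absolute constants that may change from line to line. Matrix norms are operator norms, and a *contraction* has norm at most one. Inner products are linear in the second argument.

### 2.1 Spectral truncation and the site basis

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry the normalized Haar measure. Let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb C^n$, and put $v(z)=n^{-1/2}\sum_j\mathrm e^{-\mathrm ijz}e_j$. The maps used by Hashimoto et al. (2026) are

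$$R_n(\phi)=n\int_{\mathbb T}\phi(t)\,v(t)v(t)^*\,\mathrm dt,\qquad S_n(A)(z)=\langle v(z),Av(z)\rangle.\tag{1}$$

The matrix $R_n(\phi)$ is Toeplitz, and $\phi$ is called its symbol. Every Toeplitz contraction has a symbol bounded by $2\sqrt n\le n$, since its first row and column have norm at most one.

A *site* is an element $a$ of $[n]=\{0,\dots,n-1\}$. It has a grid point $z_a=2\pi a/n$ and a cell $[z_a-\pi/n,z_a+\pi/n)$. The vectors $v_a=v(z_a)$ form an orthonormal basis, the *site basis*. **The words entry, block and diagonal refer to the site basis, while Toeplitz refers to the standard basis.** Diagonal matrices are then circulant, hence Toeplitz. In particular, $Z=\operatorname{diag}(\mathrm e^{\mathrm iz_a})$ satisfies $Ze_j=e_{j+1\bmod n}$.

For $J\subseteq[n]$, let $P_J$ be the projection onto $\operatorname{Span}\{v_a:a\in J\}$, and let $\Gamma_J$ be the union of the cells of $J$. An *arc* is a set of cyclically consecutive sites. A *dyadic interval* is a subset of $[n]$ of the form $\{j2^i,\dots,(j+1)2^i-1\}$.

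**Definition 1 (Cut rank).** The number $\rho_\epsilon(A)$ is the least $\rho$ such that, for every dyadic interval $J$, both $P_{J^c}AP_J$ and $P_JAP_{J^c}$ are within $\epsilon$ of matrices of rank at most $\rho$.

### 2.2 Function-valued ANOVA kernels

Inputs are vectors $x\in\Sigma^n$, where $\Sigma$ is a measurable space. We regard them as functions that are constant on cells. A $C(\mathbb T)$-valued kernel $k$ is positive definite exactly when every scalar kernel $k(\cdot,\cdot)(z)$ is. We evaluate outputs on the grid and write $k_a(x,y)=k(x,y)(z_a)$.

Fix a real-valued kernel $\kappa(\sigma,\sigma')=\mathrm E[\overline{\chi(\sigma)}\chi(\sigma')]$ on $\Sigma$, where $\chi$ is a random function with $|\chi|=1$. We assume that $\kappa(\sigma_0,\sigma_1)\le1/2$ for some $\sigma_0,\sigma_1$. The Gaussian and Laplacian kernels are examples (Rahimi and Recht, 2007).

An *ANOVA kernel* (cf. Wahba, 1990) assigns to each output site a random set $S_a\subseteq[n]$ and the kernel

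$$K_a(x,y)=\mathrm E\prod_{j\in S_a}\kappa(x_j,y_j).\tag{2}$$

It is commutative if $S_a=\{a\}$, and separable if the law of $S_a$ does not depend on $a$. For $\Sigma=\{\pm1\}$ and $\kappa(\sigma,\sigma')=\sigma\sigma'$, Eq. (2) gives every family of normalized translation-invariant kernels on the group $\Sigma^n$.

### 2.3 Existing results on products of Toeplitz matrices

**Exact factorization.** Ye and Lim (2016) proved that every matrix is a product of at most $2n+5$ Toeplitz matrices. García-Marco et al. (2025) and Ju and Kim (2026) studied the least number of factors for a given matrix. These algebraic results do not control the norms of the factors, whose product enters the generalization bound of Hashimoto et al. (2026).

**Compression.** In the site basis, Toeplitz matrices have off-diagonal blocks of low numerical rank (Chandrasekaran et al., 2007). Beckermann et al. (2025) gave explicit bounds for all matrices of low displacement rank. The lower bound in Theorem 3 is essentially their result. The new direction is the upper bound.

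## 3. Representation Power of Spectral Truncation Kernels

We allow a different symbol in each factor, as in Eq. (3) of Hashimoto et al. (2026). Each symbol may depend on the position, but it sees the inputs only pointwise.

**Definition 2.** A *local factor* is a map $T(x,y)=R_n\big(t\mapsto\phi(t,x(t),y(t))\big)$ with $\phi$ measurable and $\|T(x,y)\|\le1$ for all $x,y$. A *spectral truncation kernel of depth $q$* has the form

$$k(x,y)=\mathrm E\,S_n\big(T_1(x,y)\cdots T_q(x,y)\big),$$

where the expectation is over a distribution on $q$-tuples of local factors with symbols bounded by $nq$.

The polynomial kernel $k_n^{\mathrm{poly},q}$ of Hashimoto et al. (2026) has depth $2q$ when its inputs are bounded by one and its weights sum to one. So does their product kernel $k_n^{\mathrm{prod},q}$ when its scalar kernels are bounded by one. Definition 2 does not require positive definiteness, but all kernels that we construct have it.

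### 3.1 Products of Toeplitz contractions

For a contraction $A$, let $q_\epsilon(A)$ be the least number $q\ge1$ of Toeplitz contractions whose product is within $\epsilon$ of $A$.

**Theorem 3.** *For every contraction $A\in\mathbb C^{n\times n}$ and $0<\epsilon\le1/2$,*

$$\frac{c\,\rho_{2\epsilon}(A)}{\log^2(n/\epsilon)}\le q_\epsilon(A)\le C\big(1+\rho_{\epsilon/(4\ell)}(A)\big)\,\epsilon^{-3}\log^{12}(n/\epsilon).$$

*Given $n$, $\epsilon$ and an upper bound on the cut rank, the product can be chosen so that only its diagonal factors depend on $A$.*

The upper bound rests on two lemmas. For $\rho\ge1$, call $H$ *$(\rho,b)$-flat* if $0\le H\le2\pi$, $H$ is block diagonal for the dyadic intervals of length $b$, and $H_{aa}\le2\pi\rho/b$ for all $a$.

**Lemma 4.** *Let $H$ be $(\rho,b)$-flat and $0<\eta\le1/2$. Then $\mathrm e^{\mathrm iH}$ is within $\eta$ of a product of at most $C\rho\eta^{-3}\log^3(n/\eta)$ Toeplitz unitaries. Given $n,\rho,b,\eta$, only the diagonal factors depend on $H$.*

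We use a random product formula (Campbell, 2019), analyzed by the martingale method of Chen et al. (2021). The new point is the choice of generator: the projection onto a narrow frequency band, conjugated by random diagonal phases. It acts on all blocks at once. Being a projection, it has variance bounded by its mean, which makes the cost linear in $\rho$.

For a power of two $w\le n$, let $\mathcal H_w=\operatorname{Span}\{v_a:w\mid a\}$. Given a power of two $r$, a *layer of stride $w$* is a contraction $B\oplus1$ on $\mathcal H_w\oplus\mathcal H_w^\perp$ that is block diagonal for the dyadic intervals of length $\min(4rw,n)$.

**Lemma 5.** *If $\|A\|<1$ and $\rho_0(A)\le r$, then $A$ is a product of at most $2\ell+1$ layers, whose strides depend only on $n$ and $r$.*

This is a version, with contractive factors, of the ULV elimination of Chandrasekaran et al. (2006).

**Remark 6.** The dependence on $\epsilon$ in Theorem 3 cannot be polylogarithmic. Let $Av_a=v_{a+1\bmod n}$, so that $\rho_0(A)=1$. All singular values of $ZA-AZ$ are at least $4/n$. For Toeplitz $T$, the matrix $ZT-TZ$ has rank at most two, so $ZW-WZ$ has rank at most $2q$ for a product $W$ of $q$ Toeplitz matrices. Hence $q_{1/n}(A)\ge n/2$, although polylogarithmically many factors suffice at any fixed accuracy.

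### 3.2 The area law

**Theorem 7.** *Let $k$ have depth $q$, and let $J$ be an arc. If $x=x'$ and $y=y'$ on $J$, then*

$$\sum_{a\in J}|k_a(x,y)-k_a(x',y')|\le Cq\log n\,\log(nq).$$

The bound does not grow with the size of $J$, and we borrow the name of such bounds from many-body physics. It also holds for arbitrary measurable input functions that agree on $\Gamma_J$.

### 3.3 The converse of the area law

For an ANOVA kernel $K$, we define the *order*, the *boundary size* and the *load* by

$$\begin{aligned}
s_\epsilon&=\min\{s\ge0:\Pr(|S_a|>s)\le\epsilon\text{ for all }a\},\\
r_\epsilon&=\max_{J\text{ dyadic}}\#\{a\in J:\Pr(S_a\not\subseteq J)>\epsilon\},\\
\lambda_\epsilon&=\max_j\sum_a\Pr(j\in S_a,\ |S_a|\le s_\epsilon).
\end{aligned}$$

Let $q_\epsilon(K)$ be the least depth of a spectral truncation kernel $k$ with $|k_a(x,y)-K_a(x,y)|\le\epsilon$ for all $a,x,y$.

**Theorem 8.** *Let $0<\epsilon\le1/2$ and $D_\epsilon=\log(n/\epsilon)+s_\epsilon+\min(\lambda_\epsilon,\ell r_\epsilon)$. For every ANOVA kernel,*

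$$q_{\epsilon/20}(K)\ge c\max\Big(\frac{\epsilon r_\epsilon}{\log^2n},\sqrt{\epsilon s_\epsilon}\Big),\tag{3}$$

$$q_{8\epsilon}(K)\le C(1+r_\epsilon)D_\epsilon^4\,\epsilon^{-3}\log^{13}(n/\epsilon).\tag{4}$$

*The bound (4) is attained by a positive definite kernel.*

If the order and the load are polylogarithmic, the depth therefore matches the boundary size up to logarithmic factors and constant changes in the accuracy. For shift-equivariant kernels, where $S_a$ has the law of $S_0+a$, the inequality $\lambda_\epsilon\le s_\epsilon$ is automatic. With no assumption on the load, Theorem 8 immediately gives the following characterization.

**Corollary 9.** *For a sequence of ANOVA kernels indexed by $n$, the following are equivalent.*

1. *For every fixed $\epsilon$, the depth $q_\epsilon(K)$ is polylogarithmic in $n$.*
2. *For every fixed $\epsilon$, both $s_\epsilon$ and $r_\epsilon$ are polylogarithmic in $n$.*

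To prove (4), we approximate the features of $K$. Draw the sets $S_a$ and copies $\chi_{a,j}$ of $\chi$ independently, and put $\Phi_a(x)=\prod_{j\in S_a}\chi_{a,j}(x_j)$. Then $K_a(x,y)=\mathrm E[\overline{\Phi_a(x)}\Phi_a(y)]$.

**Lemma 10.** *On the same probability space there is a random product $W(x)$ of $q$ local factors depending only on $x$, with symbols bounded by $nq$ and with $q$ bounded as in (4). For each $a$, with probability at least $1-3\epsilon$,*

$$\|W(x)v_a-\Phi_a(x)v_a\|\le\epsilon\quad\text{for all }x.$$

The product moves $v_a$ to a site $j\in S_a$, multiplies it by a feature of $x_j$, and moves it back. Noncommutativity is essential here, since otherwise the two moves would cancel.

**Remark 11.** Corollary 9 remains true if Definition 2 requires every symbol to be bounded by one. See the end of Appendix A.3.

## 4. Generalization Bound

If $k$ is a positive definite kernel as in Definition 2, then $k_a(x,x)\le1$. The ball of radius $B$ in the RKHS of $k_a$ thus has Rademacher complexity at most $B/\sqrt N$ on $N$ samples (Bartlett and Mendelson, 2002). This is the complexity term in Section 4 of Hashimoto et al. (2026). We now determine how large $B$ must be.

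Let the sets $S_a$ be deterministic. We call them *$D$-sparse*, where $D\ge1$, if each has at most $D$ elements and each site belongs to at most $D$ of them. Let $r$ be the boundary size, which no longer depends on $\epsilon$. The unit ball of the RKHS of $K_a$ consists of functions of $(x_j)_{j\in S_a}$.

Let $B_q$ be the infimum of all $B$ for which some positive definite spectral truncation kernel $k$ of depth $q$ has the following property. For every $a$, each $f$ with $\|f\|_{K_a}\le1$ is uniformly within $\epsilon$ of some $g$ with $\|g\|_{k_a}\le B$.

**Theorem 12.** *Let the sets $S_a$ be $D$-sparse, let $0<\epsilon\le1/20$, and put $\Lambda=(D\epsilon^{-1}\log n)^C$. For every $q\ge\Lambda$,*

$$c\Big(1+\frac r{q\log^2n}\Big)\le B_q^2\le1+\frac{\Lambda r}q.$$

*The lower bound holds for all $q\ge1$.*

For fixed $D$ and $\epsilon$, and $q\ge\Lambda$, the best sample size certified by this generalization bound is therefore $\tilde\Theta(1+r/q)$.

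## 5. Generalization to the High-Dimensional Torus

On $\mathbb T^m$, we use the sites $[n]^m$ and the vectors $v(z)=v(z_1)\otimes\cdots\otimes v(z_m)$. We replace the factor $n$ in (1) by $n^m$, and the bound on the symbols by $(nq)^m$. For deterministic sets $S_a$, put

$$r=\max_J\frac{\#\{a:\{a\}\cup S_a\text{ meets both }J\text{ and }J^c\}}{\operatorname{side}(J)^{m-1}},$$

where $J$ ranges over dyadic cubes. This counts crossing dependencies per unit of surface area.

**Theorem 13.** *Let the sets $S_a$ be $D$-sparse and $0<\epsilon\le1/20$. With $C_m$ depending only on $m$,*

$$\frac r{C_m\log^{2m}n}\le q_\epsilon(K)\le(1+r)(D\epsilon^{-1}\log n)^{C_m}.$$

*The upper bound is attained by a positive definite kernel.*

For example, the $3\times3$ patch kernel has polylogarithmic depth on $\mathbb T^2$. If the image is first flattened onto $\mathbb T$, the depth is about the square root of the number of pixels.

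## 6. Conclusion and Discussion

For sparse dependencies, the area law is the only obstruction to representation by spectral truncation kernels, up to logarithmic factors. The truncation parameter sets the resolution, and the depth sets how many dependencies can cross a boundary.

Several limitations remain. The upper bounds use symbols that vary with the position and the factor, and we do not claim that powers of a single Toeplitz matrix attain them. The logarithmic exponents are too large for the construction to be practical. For large order or load, the bounds in Theorem 8 agree only polynomially. Theorem 12 concerns the hypothesis norm and is not a minimax lower bound. Finally, we have not treated models that combine several truncation parameters.

## Appendix A. Proofs

We use two concentration inequalities.

*Chernoff bound* (Mitzenmacher and Upfal, 2005, Theorem 4.4). If $X$ is a sum of independent $\{0,1\}$-valued variables and $R\ge6\,\mathrm EX$, then $\Pr(X\ge R)\le2^{-R}$.

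*Matrix Freedman inequality* (Tropp, 2011, Corollary 1.3). Let $X_j$ be $n\times n$ martingale differences. Suppose that almost surely $\|X_j\|\le R$ and both $\sum_j\mathrm E_{j-1}X_jX_j^*$ and $\sum_j\mathrm E_{j-1}X_j^*X_j$ have norm at most $\sigma^2$. Then

$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).$$

We also use freely that errors add in a product of contractions.

### A.1 The area law

**Lemma 14.** *Let $J$ be an arc and $0<\delta\le1/2$. There is a subspace of $\operatorname{Ran}P_J$ of dimension at most $d=C\log n\log(n/\delta)$ that is within $\delta$ of $P_Jv(t)$ for every $t\notin\Gamma_J$.*

*Proof.* We use the standard multipole expansion, and may assume $J\ne[n]$. Summing a geometric series gives

$$\langle v_a,v(t)\rangle=\frac{\alpha(t)}{\mathrm e^{\mathrm it}-\mathrm e^{\mathrm iz_a}},\qquad|\alpha(t)|\le\frac2n.$$

For $a\in J$, let $d_a\in[\pi/n,\pi]$ be the distance from $z_a$ to the complement of $\Gamma_J$. Split $J$ at its middle, and split each half according to $\lfloor\log_{5/4}d_a\rfloor$. This gives $O(\log n)$ groups.

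In a group, let $a'$ be the site with the least $d_{a'}$. Then $|\mathrm e^{\mathrm iz_a}-\mathrm e^{\mathrm iz_{a'}}|\le d_{a'}/4$ for each $a$ in the group, and $|\mathrm e^{\mathrm it}-\mathrm e^{\mathrm iz_{a'}}|\ge2d_{a'}/\pi\ge2/n$. Hence the series

$$\frac1{\mathrm e^{\mathrm it}-\mathrm e^{\mathrm iz_a}}=\sum_{j\ge0}\frac{(\mathrm e^{\mathrm iz_a}-\mathrm e^{\mathrm iz_{a'}})^j}{(\mathrm e^{\mathrm it}-\mathrm e^{\mathrm iz_{a'}})^{j+1}}$$

has ratio below $1/2$. Keeping $p$ terms changes each coordinate of $P_Jv(t)$ by at most $2^{1-p}$. The result lies in a space independent of $t$, with at most $p$ dimensions per group. Choose the least $p$ with $2^{1-p}\sqrt n\le\delta$. ∎

**Lemma 15.** *Let $J$ be an arc. Let $T_j$ and $T_j'$, for $j=1,\dots,q$, be Toeplitz contractions whose symbols agree on $\Gamma_J$ and are bounded by $nq$. Put $W=T_1\cdots T_q$ and $W'=T_1'\cdots T_q'$. For $0<\eta<1$, both $(W-W')P_J$ and $P_{J^c}WP_J$ are within $\eta$ of matrices of rank at most $Cq\log n\log(nq/\eta)$.*

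*Proof.* Apply Lemma 14 to $J$ and $J^c$ with $\delta=\eta/(12n^2q^2)$. Call a matrix *thin* if it is within $\eta/(6q)$ of a matrix of rank at most $d$. Multiplication by contractions preserves this property.

Suppose $|\phi|\le2nq$. By (1), $R_n(\phi)P_J$ is thin if $\phi$ vanishes on $\Gamma_J$, and $P_{J^c}R_n(\phi)$ is thin if $\phi$ vanishes off $\Gamma_J$. Put $B_j=P_JT_j'P_J$. Splitting the symbol of $T_j'$ into its parts on and off $\Gamma_J$ shows that

$$T_jP_J-B_j=(T_j-T_j')P_J+P_{J^c}T_j'P_J$$

is a sum of three thin matrices. Therefore

$$WP_J-B_1\cdots B_q=\sum_{j=1}^qT_1\cdots T_{j-1}(T_jP_J-B_j)B_{j+1}\cdots B_q$$

is a sum of $3q$ thin matrices. The same holds for $W'$, with the same $B_j$. Subtracting gives the first claim, and multiplying by $P_{J^c}$ gives the second. ∎

*Proof of Theorem 7.* Fix a tuple of local factors, and let $W,W'$ be their products at $(x,y)$ and $(x',y')$. The matrix $(W-W')P_J$ has norm at most two. By Lemma 15 with $\eta=1/n$, its trace norm is at most $Cq\log n\log(nq)$. The trace norm bounds the sum of the absolute values of the diagonal entries. Taking the expectation finishes the proof. ∎

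### A.2 Products of Toeplitz contractions

*Proof of Lemma 4.* It suffices to obtain error $C\eta$. Since $H_{aa}\le2\pi$, we may assume $\rho\le b$. Put

$$\tau=\log(n/\eta),\qquad\beta^2=40\pi\tau\rho/b,\qquad p=\lceil\eta n/b\rceil,\qquad\gamma=\beta^2n/p.$$

Then $\beta^2\le C\tau$ and $\gamma\le C\tau\rho/\eta$.

*Step 1: random phases.* Let $g$ have independent uniform $\pm1$ coordinates in the site basis, and put $h=H^{1/2}g$. Then $\mathrm Ehh^*=H$ and $\|h\|^2\le2\pi n$. Hoeffding's inequality, applied to real and imaginary parts, gives

$$\Pr(\max_a|h_a|>\beta)\le4n\exp\Big(-\frac{\beta^2b}{8\pi\rho}\Big)=4n(\eta/n)^5\le\frac\eta{2\pi n}.$$

Redefine $h=0$ on this event. The new matrix $H'=\mathrm Ehh^*$ satisfies $0\le H'\le H$ and $\|H-H'\|\le\eta$.

Given $h$, choose independent $u_a$ with $|u_a|=1$ and conditional mean $h_a/\beta$. This is possible because every point of the unit disc is an average of two points of the circle. Then

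$$\beta^2\,\mathrm Euu^*=H'+\Delta,\qquad\Delta=\operatorname{diag}(\beta^2-H'_{aa}),\qquad0\le\Delta\le\beta^2.$$

*Step 2: a random projection.* Let $U=\operatorname{diag}(u_a)$, $Q_0=\sum_{j<p}e_je_j^*$ and $Q=UQ_0U^*$. Since $Ue_j=n^{-1/2}Z^ju$, we have

$$G:=\gamma\,\mathrm EQ-\Delta=\frac1p\sum_{j<p}Z^jH'Z^{-j}.$$

For $j<p$, the restriction of $Z^j$ to a block of length $b$ is within $2\pi jb/n\le2\pi\eta$ of a unimodular scalar. As $H$ is block diagonal, $\|Z^jHZ^{-j}-H\|\le C\eta$. Consequently

$$\|G-H\|\le C\eta,\qquad\|G\|\le2\pi,\qquad\gamma\|\mathrm EQ\|\le C\tau.\tag{5}$$

*Step 3: Toeplitz factors.* Let $L=\lceil C_0\rho\tau^3\eta^{-3}\rceil$ for a large constant $C_0$. Put $\zeta=\mathrm e^{\mathrm i\gamma/L}$ and

$$V=\mathrm e^{-\mathrm i\Delta/L}\big(1+(\zeta-1)Q\big).$$

Define $Te_j=e_{j+p}$ for $j<n-p$, and $Te_j=\zeta e_{j+p-n}$ otherwise. Then $T$ is a Toeplitz unitary independent of $H$, and $TZ^{-p}=1+(\zeta-1)Q_0$. Thus

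$$V=(\mathrm e^{-\mathrm i\Delta/L}U)\,T\,(Z^{-p}U^*)$$

is a product of three Toeplitz unitaries, of which the outer two are diagonal.

*Step 4: the mean.* Let $\bar V=\mathrm EV$. Taylor expansion and (5) give

$$\|\bar V-\mathrm e^{\mathrm iG/L}\|\le C(\gamma^2\|\mathrm EQ\|+\tau^2)/L^2\le C(\gamma\tau+\tau^2)/L^2.$$

Both matrices are contractions. Hence $\|\bar V^L-\mathrm e^{\mathrm iG}\|\le C\eta$, and (5) yields $\|\bar V^L-\mathrm e^{\mathrm iH}\|\le C\eta$.

*Step 5: concentration.* For independent copies $V_j$ of $V$,

$$V_1\cdots V_L-\bar V^L=\sum_{j=1}^LV_1\cdots V_{j-1}(V_j-\bar V)\bar V^{L-j}$$

is a sum of martingale differences. We have $V-\bar V=(\zeta-1)\mathrm e^{-\mathrm i\Delta/L}(Q-\mathrm EQ)$. Moreover $\|Q-\mathrm EQ\|\le1$, and $Q^2=Q$ gives $\mathrm E(Q-\mathrm EQ)^2\le\mathrm EQ$. The matrix Freedman inequality therefore applies with

$$R=\gamma/L,\qquad\sigma^2=\gamma^2\|\mathrm EQ\|/L.$$

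By (5), both are at most $C\eta^2/(C_0\tau)$. The sum thus has norm at least $\eta$ with probability at most $2n\mathrm e^{-cC_0\tau}$. This is less than one for large $C_0$, so some realization of $V_1\cdots V_L$ is within $C\eta$ of $\mathrm e^{\mathrm iH}$. ∎

*Proof of Lemma 5.* Suppose that $A_w$ acts on $\mathcal H_w$, has norm less than one, and has off-diagonal blocks of rank at most $r$ across every dyadic interval of length at least $4rw$. This holds for $A_1=A$. If $4rw\ge n$, then $A_w\oplus1$ is a layer. Otherwise we construct $A_{2w}$ with the same properties, and layers $B,B'$ of stride $w$, such that $A_w\oplus1=B(A_{2w}\oplus1)B'$. The lemma then follows by iteration.

We treat the dyadic intervals $J$ of length $4rw$ one at a time, removing half of the remaining sites of each. Let $\mathcal G=P_J\mathcal H_w=\mathcal E\oplus\mathcal E'$, where $\mathcal E'=P_J\mathcal H_{2w}$. Both summands have dimension $2r$. Let $M$ be the current matrix. It acts on $\mathcal G\oplus\mathcal R$, where $\mathcal R$ is spanned by the other sites not yet removed.

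By the rank assumption, the spaces

$$\mathcal M=\{u\in\mathcal G:M^*u\in\mathcal G\},\qquad\mathcal N=\{u\in\mathcal G:Mu\in\mathcal M\}$$

have dimensions at least $3r$ and $2r$. Choose unitaries $U,U'$ of $\mathcal G$, extended by the identity, with $U'\mathcal E\subseteq\mathcal N$ and $MU'\mathcal E\subseteq U\mathcal E\subseteq\mathcal M$. On $\mathcal E\oplus(\mathcal E'\oplus\mathcal R)$ we obtain

$$\tilde M=U^*MU'=\begin{pmatrix}M_1&X\\0&M_2\end{pmatrix},\qquad X\mathcal R=0.$$

The Schur complement of the first block in the positive definite matrix $1-\tilde M^*\tilde M$ equals

$$1-X^*(1-M_1M_1^*)^{-1}X-M_2^*M_2.$$

Hence $Y=\big(1-X^*(1-M_1M_1^*)^{-1}X\big)^{1/2}$ is well defined and invertible, and $\|M_2Y^{-1}\|<1$. It is the identity on $\mathcal R$. We factor

$$\tilde M=\begin{pmatrix}1&0\\0&M_2Y^{-1}\end{pmatrix}\begin{pmatrix}M_1&X\\0&Y\end{pmatrix}.$$

The right factor acts only on $\mathcal G$. It is a contraction, because its corresponding Schur complement is zero. We remove $\mathcal E$ and continue with $M_2Y^{-1}$.

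A dyadic interval of length at least $4rw$ either contains $J$ or is disjoint from it. Its off-diagonal blocks have therefore only been multiplied by invertible matrices and restricted, so their ranks have not increased. After all $J$ are treated, the current matrix is $A_{2w}$. The factors extracted on the two sides form $B$ and $B'$. ∎

*Proof of Theorem 3.* For the lower bound we may assume $q_\epsilon(A)\le n$. Apply Lemma 15 with $\eta=\epsilon$ to an optimal product and to its adjoint.

For the upper bound, let $\rho\ge\rho_{\epsilon/(4\ell)}(A)$. For each ordered pair $J,J'$ of sibling dyadic intervals, replace $P_{J'}AP_J$ by a block of rank at most $\rho$ within distance $\epsilon/(4\ell)$. Blocks of one size occupy disjoint rows and columns, so the total change has norm at most $\epsilon/4$. Divide the result by $1+\epsilon/3$ to obtain $A'$. Then $\|A'\|<1$ and $\|A-A'\|\le2\epsilon/3$.

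The complement of a dyadic interval $J$ is a union of at most $\ell$ siblings of intervals containing $J$. Thus $\rho_0(A')\le\ell\rho$, and Lemma 5 applies with some $r\le2\ell(1+\rho)$.

By blockwise singular value decomposition, each layer is a diagonal contraction between two unitary layers. The diagonal contraction is one Toeplitz factor. A unitary layer of stride $w$ equals $\mathrm e^{\mathrm iH}$, where $0\le H\le2\pi$, and $H$ is supported on $\mathcal H_w$ and has the same blocks.

To make $H$ flat, we spread each site over its neighbors by repeated doubling, as in long-range state transfer (Tran et al., 2020). For $w\mid a$, put $f_{a,w}=w^{-1/2}\sum_{i<w}v_{a+i}$. Let $G_w$ rotate $f_{a,w}$ to $f_{a,2w}$ within $\operatorname{Span}\{f_{a,w},f_{a+w,w}\}$ for each multiple $a$ of $2w$, and let it fix the orthogonal complement of these planes. Then $G_w=\mathrm e^{\mathrm iH_w}$ with $0\le H_w\le2\pi$ supported on these planes, so $H_w$ is $(2,2w)$-flat.

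The unitary $F_w=G_{w/2}\cdots G_2G_1$, with $F_1=1$, maps $v_a$ to $f_{a,w}$ whenever $w\mid a$. Hence $F_wHF_w^*$ has the same blocks as $H$ and diagonal entries at most $2\pi/w$. It is therefore $(4r,\min(4rw,n))$-flat, and $\mathrm e^{\mathrm iH}=F_w^*\mathrm e^{\mathrm iF_wHF_w^*}F_w$.

Altogether, $A'$ is a product of $O(\ell)$ diagonal contractions and $O(\ell^2)$ exponentials of flat matrices or their adjoints. Apply Lemma 4 to each exponential with $\eta=c\epsilon/\ell^2$. The total error is at most $\epsilon$, and the number of factors is at most $C(1+\rho)\epsilon^{-3}\ell^9\log^3(n/\epsilon)$. By Lemmas 4 and 5, only the diagonal factors depend on $A$. ∎

### A.3 ANOVA kernels

*Proof of Lemma 10.* Write $r=r_\epsilon$ and $D=D_\epsilon$.

*Step 1: pruning.* Let $J_a$ be the smallest dyadic interval containing $a$ with $\Pr(S_a\not\subseteq J_a)\le\epsilon$. Put $S_a'=S_a$ if $S_a\subseteq J_a$ and $|S_a|\le s_\epsilon$, and $S_a'=\emptyset$ otherwise. Then $\Pr(S_a'\ne S_a)\le2\epsilon$.

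For each dyadic $J$, at most $r$ sites $a\in J$ have $S_a'\not\subseteq J$. Since $J^c$ is a union of at most $\ell$ dyadic intervals, at most $\ell r$ sites $a\notin J$ have $S_a'\cap J\ne\emptyset$.

*Step 2: matchings.* Consider the bipartite graph with edges $(a,j)$ for $j\in S_a'$. Its left degrees are at most $s_\epsilon$. Each right degree is at most $1+\ell r$, and is a sum of independent indicators with mean at most $\lambda_\epsilon$. By the first bound or by the Chernoff bound, all degrees are at most $6D$ with probability at least $1-\epsilon$. If this fails, set $W=1$. Otherwise, König's edge-coloring theorem splits the graph into at most $6D$ matchings.

View a matching as a set of arrows $a\to j$ on $[n]$. They form disjoint paths and cycles. Close each path by an arrow from its last vertex to its first, and fix the remaining sites. This gives a permutation matrix $\Pi$ with $\Pi v_a=v_j$ for each edge. A closing arrow crosses the boundary of $J$ only if its path does, so $\rho_0(\Pi)\le2(\ell+1)r$.

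Put $d_j=\chi_{a,j}(x_j)$ if $j$ is matched to $a$, and $d_j=1$ if $j$ is unmatched. Then $\Pi^*\operatorname{diag}(d_j)\Pi$ multiplies $v_a$ by $\chi_{a,j}(x_j)$ if $a$ is matched to $j$, and fixes $v_a$ if $a$ is unmatched. The product over all matchings multiplies $v_a$ by $\Phi_a(x)$ whenever $S_a'=S_a$.

*Step 3: local factors.* Let $\eta=\epsilon/(18D)$. Theorem 3 approximates each $\Pi$ and $\Pi^*$ within $\eta$ by at most $C(1+r)(D/\epsilon)^3\log^{13}(n/\epsilon)$ Toeplitz contractions independent of $x$.

For $\operatorname{diag}(d_j)$, let $M=2\pi/\eta$. Put $\phi(t)=Md_j$ if $|t-z_j|<\pi/(nM)$, and $\phi(t)=0$ elsewhere. This symbol depends only on $t$ and $x(t)$. Define $U_\theta e_j=\mathrm e^{-\mathrm ij\theta}e_j$. By (1),

$$R_n(\phi)=\operatorname*{average}_{|\theta|<\pi/(nM)}U_\theta\operatorname{diag}(d_j)U_\theta^*.\tag{6}$$

Since $\|U_\theta-1\|\le\pi/M$, this is a contraction within $\eta$ of $\operatorname{diag}(d_j)$.

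There are at most $18D$ replacements, so the total error is at most $\epsilon$. Pad the product with identity factors up to a length $q$ of the order in (4). All symbols are then bounded by $nq$. ∎

*Proof of Theorem 8.* With $W$ from Lemma 10, put

$$k(x,y)(z)=\mathrm E\,S_n(W(x)^*W(y))(z)=\mathrm E\langle W(x)v(z),W(y)v(z)\rangle.\tag{7}$$

This kernel is positive definite and has depth $2q$. It satisfies $|k_a-K_a|\le2\epsilon+2\cdot3\epsilon$, which proves (4).

For (3), let $k$ have depth $q$ and error at most $\epsilon/20$. Let $x$ be the constant input $\sigma_0$. Given $I\subseteq[n]$ and $u\in[0,1]$, form $y$ by changing each coordinate in $I$ to $\sigma_1$ independently with probability $u$. For $u\le1/2$, we have $0\le1-u+u\kappa(\sigma_0,\sigma_1)\le1-u/2$. Hence

$$K_a(x,x)=1,\qquad\mathrm EK_a(x,y)\le\mathrm E(1-u/2)^{|S_a\cap I|}.\tag{8}$$

First take $I=J^c$ and $u=1/2$, where $J$ attains $r_\epsilon$. For $r_\epsilon$ sites $a\in J$, (8) gives $\mathrm EK_a(x,y)\le1-\epsilon/4$, and so $\mathrm E|k_a(x,x)-k_a(x,y)|\ge\epsilon/10$. Theorem 7 yields $\epsilon r_\epsilon\le Cq\log n\log(nq)$. This proves the first bound for $q\le n$, and it is trivial for $q>n$.

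Next suppose $s=s_\epsilon\ge1$. Take $I=[n]$ and a site $a$ with $\Pr(|S_a|\ge s)>\epsilon$. We use the polynomial method of Nisan and Szegedy (1994). Each local factor is a sum of matrices that each depend on one coordinate of $y$. Therefore $F(u)=\operatorname{Re}\mathrm Ek_a(x,y)$ is a polynomial of degree at most $q$, bounded by one on $[0,1]$. Markov's inequality for polynomials gives $|F'|\le2q^2$ there.

At $u=1/(2s)$, (8) gives $\mathrm EK_a(x,y)\le1-\epsilon/5$, because $(1-1/(4s))^s\le\mathrm e^{-1/4}<4/5$. Thus $\epsilon/10\le F(0)-F(u)\le q^2/s$. ∎

*Proof of Remark 11.* The lower bounds persist for the smaller class. For the upper bound, every factor in our construction, before the replacement (6), has the form

$$T=\sum_ad_a\,v(z_a+\theta)v(z_a+\theta)^*,\qquad|d_a|\le1.$$

Here $\theta=0$ for diagonal factors, and $\mathrm e^{\mathrm in\theta}=\zeta$ for the middle factor in Lemma 4 and its adjoint.

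Fix $0<\eta\le1/2$. After changing each $d_a$ by at most $\eta$, write $d_a=\mathrm e^{h_a}$ with $\operatorname{Re}h_a\le0$ and $|h_a|\le\pi+\log(1/\eta)$. Let $X$ be the same sum with $h_a$ in place of $d_a$. The construction (6) on the shifted grid gives a symbol $\psi$ with $\operatorname{Re}\psi\le0$, $|\psi|\le C\eta^{-2}$ and $\|R_n(\psi)-X\|\le\eta$.

For $L=\lceil\eta^{-5}\rceil$, the contractions $R_n(\mathrm e^{\psi/L})$ and $\mathrm e^{X/L}$ differ by at most $C\eta/L$, by Taylor expansion. Hence $R_n(\mathrm e^{\psi/L})^L$ is within $C\eta$ of $T$. The new symbol is local and bounded by one. Taking $\eta=c\epsilon/q$ increases the depth only polynomially. ∎

### A.4 The generalization bound

*Proof of Theorem 12.* For the lower bound, take $x,y$ as in (8), with $I=J^c$, $u=1/2$ and $J$ attaining $r$. Let $g$ be an approximant of $f=K_a(\cdot,x)$ with $\|g\|_{k_a}\le B$. Since $f(x)=1$ and $k_a(x,x)\le1$, we have $B\ge1-\epsilon$.

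If $a\in J$ and $S_a\not\subseteq J$, then (8) gives $\mathrm E[f(x)-f(y)]\ge1/4$. Therefore

$$\frac1{64}\le\mathrm E|g(x)-g(y)|^2\le B^2\,\mathrm E\big[k_a(x,x)-k_a(x,y)-k_a(y,x)+k_a(y,y)\big].$$

Summing over these $r$ sites and applying Theorem 7 twice gives $r\le CB^2q\log n\log(nq)$. This proves the lower bound for $q\le n$. For $q>n$ it follows from $B\ge1-\epsilon$.

For the upper bound, let $h=\max(1,\lceil\Lambda r/q\rceil)\le n$. Color the output sites independently and uniformly with $h$ colors. By the Chernoff bound and a union bound, there is a coloring in which each dyadic $J$ contains at most $6r/h+4\ell$ sites of each color with $S_a\not\subseteq J$.

For each color $i$, replace the sets of the other colors by $\emptyset$, and apply Lemma 10 with accuracy $\epsilon'=\epsilon^2/13$. This gives $W_i$ and, by (7), a kernel $k^i$. If the exponent in $\Lambda$ is large enough, its depth is at most $(\Lambda/2)(1+r/h)\le q$. Put $k=h^{-1}\sum_ik^i$.

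Let $a$ have color $i$, and let $\|f\|_{K_a}\le1$. Then $f(x)=\mathrm E[\overline{\Phi_a(x)}\psi]$ for some $\psi$ with $\mathrm E|\psi|^2\le1$. The function $g(x)=\mathrm E\langle W_i(x)v_a,\psi v_a\rangle$ has norm at most one for $k_a^i$. Since $hk_a-k_a^i$ is positive definite, $\|g\|_{k_a}^2\le h\le1+\Lambda r/q$. Finally,

$$|f(x)-g(x)|^2\le\mathrm E\|W_i(x)v_a-\Phi_a(x)v_a\|^2\le\epsilon'^2+12\epsilon'\le\epsilon^2.\qquad∎$$

### A.5 The high-dimensional torus

*Proof of Theorem 13.* *Lower bound.* Let $J=J_1\times\cdots\times J_m$ have side $b$, and apply Lemma 14 to each $J_i$ and $J_i^c$. If $t\notin\Gamma_J$, then $t_i\notin\Gamma_{J_i}$ for some $i$. So $P_Jv(t)$ is within $\delta$ of a fixed space of dimension at most $mdb^{m-1}$.

If $t\in\Gamma_J$, each $v(t_i)$ is within $\delta$ of a fixed space $\operatorname{Ran}P_{J_i}\oplus\mathcal E_i$ with $\dim\mathcal E_i\le d$. So $P_{J^c}v(t)$ is within $m\delta$ of a fixed space of dimension at most $(b+d)^m-b^m\le(1+d)^mb^{m-1}$.

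These are the only facts about $J$ used in Lemma 15, and they are symmetric in $J$ and $J^c$. With $\delta=(nq)^{-C_m}$, Theorem 7 therefore holds for both sets, with the bound $C_mqb^{m-1}\log^{2m}(nq)$.

Use (8) with $u=1/2$, first for $I=J^c$ and then for $I=J$. Each site counted in the definition of $r$ contributes at least $1/4-2\epsilon$ to one of the two expected sums. Thus $r\le C_mq\log^{2m}(nq)$. Since $r\le n^m$, we may assume $q\le n^m$, and the lower bound follows.

*Upper bound.* Split the edges $(a,j)$, $j\in S_a$, into at most $D$ matchings. Split each matching according to the side $2^p$ of the smallest dyadic cube containing both ends of an edge. Fix one part. If $p=0$, take $\Pi=1$. Otherwise we use hierarchical random routing (Maggs et al., 1997).

For each edge, choose independent uniform waypoints in the dyadic cubes of sides $1,2,\dots,2^p$ containing $a$, and then in those of sides $2^{p-1},\dots,1$ containing $j$. A token travels through these waypoints, changing one coordinate at a time in a fixed order. All tokens make these $2pm$ moves simultaneously.

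In a given move, each token travels along a line inside a dyadic cube $J'$ of side $2b$, where $b\le2^{p-1}$. Before and after the move, its coordinates are independent and uniform on intervals of length at least $b$. The tokens in $J'$ are those whose source lies in $J'$ during the first half of the route, or whose target lies in $J'$ during the second half. There are at most $(2b)^m$ of them. Each of their edges crosses the boundary of a child of $J'$, so there are also at most $2^mrb^{m-1}$ of them.

In expectation, a site thus holds at most $2^m$ tokens, and a line of $J'$ carries at most $2^mr$. By the Chernoff bound, some choice of waypoints keeps all these numbers below $C_m\ell$ and $C_m(r+\ell)$, respectively. Each token then meets at most $C_m\ell^2$ others. Greedy coloring splits the tokens into $C_m\ell^2$ classes, within which no two ever share a site.

For one class, one move is injective on each line of each $J'$. It extends to a permutation of that line that moves at most $C_m(r+\ell)$ sites. On each full line of $[n]^m$, we obtain a permutation of cut rank at most $C_m(r+\ell)$.

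Apply Theorem 3 to all these lines. Only the diagonal factors differ between lines, so the products combine into a single product of the same length and accuracy. Its factors are diagonal contractions, or Toeplitz contractions in one coordinate tensored with identities. Both have symbols bounded by $(2\sqrt n)^m\le n^m$.

The composition of the moves is a permutation $\Pi$ with $\Pi v_a=v_j$ for every edge of the class. We conclude as in Lemma 10 and Eq. (7), using (6) in each coordinate. There are at most $C_mD\ell^4$ moves in total. Approximating each move and each diagonal factor within $\epsilon/(C_mD\ell^4)$ gives the stated depth. ∎

## References

- P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3, 2002.
- B. Beckermann, D. Kressner, and H. Wilber. Compression properties for large Toeplitz-like matrices. arXiv:2502.09823, 2025.
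- E. Campbell. Random compiler for fast Hamiltonian simulation. *Phys. Rev. Lett.*, 123, 2019.
- S. Chandrasekaran, M. Gu, and T. Pals. A fast ULV decomposition solver for hierarchically semiseparable representations. *SIAM J. Matrix Anal. Appl.*, 28, 2006.
- S. Chandrasekaran, M. Gu, X. Sun, J. Xia, and J. Zhu. A superfast algorithm for Toeplitz systems of linear equations. *SIAM J. Matrix Anal. Appl.*, 29, 2007.
- C.-F. Chen, H.-Y. Huang, R. Kueng, and J. A. Tropp. Concentration for random product formulas. *PRX Quantum*, 2, 2021.
- A. Connes and W. D. van Suijlekom. Spectral truncations in noncommutative geometry and operator systems. *Comm. Math. Phys.*, 383, 2021.
- I. García-Marco, I. Márquez-Corbella, and D. Seco. On the minimum number of Toeplitz factors of a matrix. arXiv:2506.16432, 2025.
- Y. Hashimoto, A. Hafid, M. Ikeda, and H. Kadri. Spectral truncation kernels: noncommutativity in $C^*$-algebraic kernel machines. *JMLR*, 27, 2026. arXiv:2405.17823.
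- J.-H. Ju and T. Kim. Structured matrix factorization length. arXiv:2606.07407, 2026.
- H. Kadri, E. Duflos, P. Preux, S. Canu, A. Rakotomamonjy, and J. Audiffren. Operator-valued kernels for learning from functional response data. *JMLR*, 17, 2016.
- B. M. Maggs, F. Meyer auf der Heide, B. Vöcking, and M. Westermann. Exploiting locality for data management in systems of limited bandwidth. *FOCS*, 1997.
- M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 4, 1994.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- M. C. Tran et al. Hierarchy of linear light cones with long-range interactions. *Phys. Rev. X*, 10, 2020.
- J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 16, 2011.
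- G. Wahba. *Spline Models for Observational Data*. SIAM, 1990.
- K. Ye and L.-H. Lim. Every matrix is a product of Toeplitz matrices. *Found. Comput. Math.*, 16, 2016.
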